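# A Short Analysis of Online Sub-Sampling for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online sub-sampling lets a reinforcement learning agent work with a general function class while rarely recomputing its policy. Kong et al. (2021) show that it gives $\widetilde O(\mathrm{poly}(dH)\sqrt K)$ regret, $\widetilde O(d^2H)$ policy switches and $\widetilde O(\mathrm{poly}(dH)|\mathcal A|)$ average time per episode. Here $d$ measures the function class, $H$ is the horizon, $K$ is the number of episodes and $\mathcal A$ is the action set. Their proof rests on a two-sided comparison between the sub-sample and the full dataset at every scale. In this paper, we prove the same theorem, for the same algorithm and with the same logarithmic factors, without that comparison. One pigeonhole argument, run on the sub-sample itself, bounds both the number of switches and the total exploration bonus. Optimism then needs only a one-sided comparison at one scale. The proof is self-contained, and it also covers an explicit regression-oracle implementation that does not require convexity.

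## 1. Introduction

Optimistic value iteration explores by adding a bonus to a least-squares estimate. For a general function class, the natural bonus is the width of a confidence set. This width depends on the entire history, which makes it slow to evaluate and hard to include in a union bound. Wang et al. (2020) therefore compute it from a small weighted sample of the history.

Kong et al. (2021) maintain such a sample online and plan only when it changes. Their main theorem preserves the regret bound of Wang et al. and adds bounds on switching cost and running time. Most of the difficulty in their proof lies in showing that the sampled and unsampled confidence sets contain one another, up to constants, at all radii $100^n\beta$, where $\beta$ is the confidence parameter. This takes an induction that couples the different radii and the two inclusions. Two separate eluder-dimension arguments on the full dataset then bound the sensitivities and the bonuses.

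In this paper, we count directly on the sub-sample. A point of large width is retained with large probability, so it receives a small weight. Its copies can therefore be placed in different buckets in the pigeonhole argument of Russo and Van Roy (2013). This bounds the total *weight* of such points deterministically. Each weight has conditional mean one, so it also bounds their *number*, including the points that were discarded. The switching cost and the total bonus both follow from this count.

The full dataset is then needed only for optimism, where a function that is small on the data must be small on the sub-sample. We get this from one upper tail bound, by clipping the function at the current width.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\widetilde O(\cdot)$ hides factors polylogarithmic in $K$, $H$ and $1/\delta$. As usual, all random quantities are assumed measurable, and the maxima and minima in the algorithm are assumed to be attained.

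### 2.1. Episodic Markov Decision Process

The environment has states $\mathcal S$, actions $\mathcal A$, horizon $H$, transition kernels $P_h$, deterministic rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ and a fixed initial state $s_1$. For $z=(s,a)$, put $P_hV(z)=\mathbb E_{s'\sim P_h(\cdot|z)}V(s')$ and $\mathcal T_hV=r_h+P_hV$. The value functions of a policy $\pi$ are $Q_h^\pi,V_h^\pi$, and the optimal ones are $Q_h^*,V_h^*$.

In episode $k\in[K]$ the agent follows $\pi^k$ and visits $z_h^k=(s_h^k,a_h^k)$. We set $T=KH$ and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).$$

### 2.2. Function Classes and Complexity Measures

The agent knows a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,B]$, where $B=H+1$. Let $\mathcal G=\{f-f':f,f'\in\mathcal F\}$. For a multiset $\mathcal Z$ of state-action pairs, let $\|g\|_{\mathcal Z}^2=\sum_{z\in\mathcal Z}g(z)^2$.

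**Assumption 1.** $\mathcal T_hV\in\mathcal F$ for every $h\in[H]$ and every $V:\mathcal S\to[0,H]$.

**Assumption 2.** For every $\epsilon>0$, the class $\mathcal F$ contains an $\epsilon$-net of size at most $\mathcal N(\mathcal F,\epsilon)$ in the supremum norm. The set $\mathcal S\times\mathcal A$ contains an $\epsilon$-net of size at most $\mathcal N(\mathcal S\times\mathcal A,\epsilon)$ in the distance $\sup_{f\in\mathcal F}|f(z)-f(z')|$. Both bounds are taken to be nonincreasing in $\epsilon$.

**Definition 1** (Russo and Van Roy, 2013). A point $z$ is *$\epsilon$-independent* of $\mathcal Z$ if some $g\in\mathcal G$ has $\|g\|_{\mathcal Z}\le\epsilon<|g(z)|$. The *eluder dimension* $\dim_E(\mathcal F,\epsilon)$ is the maximum length of a sequence whose terms are each $\epsilon'$-independent of the earlier ones, for a common $\epsilon'\ge\epsilon$.

Fix $\delta\in(0,1)$ and abbreviate
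$$D=\dim_E(\mathcal F,1/T),\qquad \ell_{\mathcal F}=\log\frac{T\mathcal N(\mathcal F,\delta/T^2)}{\delta},\qquad \ell_{\mathcal{SA}}=\log\frac{T\mathcal N(\mathcal S\times\mathcal A,\delta/T^2)}{\delta}.$$
The bounds of Kong et al. are expressed through
$$\iota_1=\ell_{\mathcal F}\,\ell_{\mathcal{SA}}\,D^2\log^2T,\qquad \iota_2=\ell_{\mathcal F}\,D\log^2T,$$
and $d=\max\{D,\log\mathcal N(\mathcal F,\delta/T^2),\log\mathcal N(\mathcal S\times\mathcal A,\delta/T^2)\}$.

### 2.3. Switching Cost

The global switching cost $N^{\rm gl}_{\rm switch}$ is the number of $k<K$ with $\pi^{k+1}\ne\pi^k$.

## 3. Value Iteration with Online Sub-Sampling

In this section we recall the algorithm of Kong et al. and state its guarantee. Its parameters are
$$\eta=\sqrt{\delta/(64T^3)},\qquad L=C_1\log\big(T\mathcal N(\mathcal F,\eta)/\delta\big),\qquad \beta=C_2H^2\iota_2\,\ell_{\mathcal{SA}}.$$
Here $C_1\ge40$ is a constant, and the constant $C_2$ is sufficiently large in terms of $C_1$.

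### 3.1. Online Sub-Sampling

Let $\mathcal Z_h^k=\{z_h^\tau\}_{\tau<k}$ be the full dataset. The sub-sample $\widehat{\mathcal Z}_h^k$ starts empty. After episode $k$, each $z_h^k$ is rounded to a point $\hat z_h^k$ within distance $\eta/16$ in a fixed $(\eta/16)$-net. With $p_h^k=p_{\widehat{\mathcal Z}_h^k}(z_h^k)$, a fresh coin sets
$$w_h^k=\begin{cases}1/p_h^k&\text{with probability }p_h^k,\\0&\text{otherwise.}\end{cases}$$
Adding $w_h^k$ copies of $\hat z_h^k$ to $\widehat{\mathcal Z}_h^k$ gives $\widehat{\mathcal Z}_h^{k+1}$. The sampling rule is
$$p_{\mathcal Z}(z)=\mathrm{round}\left(L\cdot\min\left\{1,\ \sup_{g\in\mathcal G}\frac{g(z)^2}{\min\{\|g\|_{\mathcal Z}^2,TB^2\}+\beta}\right\}\right),\tag{1}$$
where $\mathrm{round}(q)=1/\lfloor1/\min\{q,1\}\rfloor$ lies between $\min\{q,1\}$ and $2q$.

### 3.2. Optimistic Planning

If $k=1$, or if some sub-sample has just changed, the algorithm sets $V_{H+1}^k=0$ and computes, for $h=H,\dots,1$,
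$$f_h^k\in\arg\min_{f\in\mathcal F}\sum_{\tau<k}\big(f(z_h^\tau)-r_h(z_h^\tau)-V_{h+1}^k(s_{h+1}^\tau)\big)^2,$$
$$Q_h^k=\min\{f_h^k+b_h^k,H\},\qquad V_h^k=\max_aQ_h^k(\cdot,a).$$
The policy $\pi^k$ is greedy for $Q^k$. In all other episodes, these objects keep their previous values.

### 3.3. Exploration Bonus

Define the *width* at radius $\lambda$ by
$$W_{\mathcal Z}(z,\lambda)=\sup\{|g(z)|:g\in\mathcal G,\ \|g\|_{\mathcal Z}^2\le\lambda\}.$$
The bonus is $b_h^k=b_{\widehat{\mathcal Z}_h^k}$, where
$$b_{\mathcal Z}(z)=W_{\mathcal Z}(z,\beta).\tag{2}$$

### 3.4. Computational Efficiency

We use the computational model of Kong et al. A *regression oracle* minimizes a weighted squared loss over $\mathcal F$ or $\mathcal G$, in time linear in the number of weighted examples. Evaluating a function and rounding a point to the net are elementary operations.

Their oracle implementation approximates (1) and (2), and so does ours. To treat the exact and approximate rules together, let
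$$\sigma_{\mathcal Z}(z)=\sup_{g\in\mathcal G}\frac{g(z)^2}{\|g\|_{\mathcal Z}^2+\beta}.$$
We call deterministic rules $p,b$ *admissible* if $1/p_{\mathcal Z}(z)$ is a positive integer and
$$L\sigma_{\mathcal Z}(z)\le p_{\mathcal Z}(z)\le512L\big(\sigma_{\mathcal Z}(z)+1/T\big),\tag{3}$$
$$W_{\mathcal Z}(z,\beta)\le b_{\mathcal Z}(z)\le4W_{\mathcal Z}(z,2\beta)+2/T.\tag{4}$$

### 3.5. Theoretical Guarantee

**Theorem 1** (Kong et al., 2021, Theorem 1). *Suppose Assumptions 1 and 2 hold and $T\ge2^{14}$. Run the algorithm with the rules (1) and (2), or with any admissible rules. With probability at least $1-\delta$,*
$$\mathrm{Regret}(K)=O\big(\sqrt{\iota_1H^3T}\big),\qquad N^{\rm gl}_{\rm switch}=O(\iota_2H).$$
*The regression-oracle implementation in Section C is admissible. On the same event, it takes $\widetilde O(\mathrm{poly}(dH)\cdot|\mathcal A|)$ time per episode on average.*

## 4. Conclusion

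The guarantees of online sub-sampling can be proved without showing that the sub-sample is a two-sided approximation of the data. An eluder argument on the retained points controls both the sample size and the cost of exploration, and one upper bound on the sampled norm gives optimism.

## References

Agarwal, A., Jin, Y., and Zhang, T. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. arXiv:2212.06069, 2022.

Beygelzimer, A., Langford, J., Li, L., Reyzin, L., and Schapire, R. E. Contextual bandit algorithms with supervised learning guarantees. In *AISTATS*, 2011.

Cohen, M. B., Musco, C., and Pachocki, J. Online row sampling. arXiv:1604.05448, 2016.

Foster, D. J., Agarwal, A., Dudík, M., Luo, H., and Schapire, R. E. Practical contextual bandits with regression oracles. In *ICML*, 2018.

Freedman, D. A. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

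Goranci, G., Kyng, R., Probst Gutenberg, M., Zhao, Y., and Zöcklein, G. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.

Jin, C., Yang, Z., Wang, Z., and Jordan, M. I. Provably efficient reinforcement learning with linear function approximation. In *COLT*, 2020.

Kenneth-Mordoch, Y. and Sapir, S. On the adversarial robustness of online importance sampling. arXiv:2507.02394, 2025.

Kong, D., Salakhutdinov, R., Wang, R., and Yang, L. F. Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203, 2021. We use the 2021 numbering; the regret bound is Theorem 2 in the revised version.

Krishnamurthy, A., Agarwal, A., Huang, T.-K., Daumé III, H., and Langford, J. Active learning for cost-sensitive classification. In *ICML*, 2017.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

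Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. In *NeurIPS*, 2013.

Velegkas, G., Yang, Z., and Karbasi, A. The best of both worlds: Reinforcement learning with logarithmic regret and policy switches. arXiv:2203.01491, 2022.

Wang, R., Salakhutdinov, R., and Yang, L. F. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. In *NeurIPS*, 2020.

Zhao, H., He, J., and Gu, Q. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. In *NeurIPS*, 2024.

---

**Organization.** Section A collects elementary facts, and Section B discusses earlier work. Section C gives the oracle implementation. Section D outlines the proof, which occupies Sections E and F.

## A. Notation and Basic Facts

**Parameters.** By Assumption 1, $\mathcal G$ contains the constant function $H=\mathcal T_hH-\mathcal T_h0$. Hence $D\ge1$, and the supremum in (1) is positive. Since $T\ge2^{14}$, we have $\eta/16\ge\delta/T^2$. Thus $L\le C_1\ell_{\mathcal F}$, and taking $C_2\ge4C_1$ gives
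$$\beta\ge LB^2,\qquad\text{so that}\qquad L\sigma_{\mathcal Z}(z)\le1.$$
We fix an $\eta$-net $\bar{\mathcal F}\subseteq\mathcal F$ as in Assumption 2. Rounding a point changes the value of any $g\in\mathcal G$ by at most $\eta$.

**The exact rules are admissible.** Rule (2) clearly satisfies (4). The cap $TB^2$ in (1) affects only ratios that are at most $1/T$. So the supremum in (1) lies between $\sigma_{\mathcal Z}(z)$ and $\sigma_{\mathcal Z}(z)+1/T$. It is also at most $B^2/\beta\le1/L$, and (3) follows.

**Widths and sensitivities.** Let $\Lambda=\{2^i\beta:0\le i\le\lceil\log_2T\rceil\}$. Then
$$\sup_{\lambda\ge\beta}\frac{W_{\mathcal Z}(z,\lambda)^2}{2\lambda}\ \le\ \sigma_{\mathcal Z}(z)\ \le\ \frac1T+2\max_{\lambda\in\Lambda}\frac{W_{\mathcal Z}(z,\lambda)^2}{\lambda}.\tag{5}$$
The first inequality is immediate from the definitions. For the second, any $g$ with $\|g\|_{\mathcal Z}^2>T\beta$ has ratio at most $1/T$. For any other $g$, the least $\lambda\in\Lambda$ with $\lambda\ge\|g\|_{\mathcal Z}^2$ satisfies $\lambda\le2(\|g\|_{\mathcal Z}^2+\beta)$.

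## B. Related Works and Comparisons

**RL with General Function Approximation.** The algorithm and the theorem are due to Kong et al. (2021), who build on Wang et al. (2020). Velegkas et al. (2022) and Agarwal et al. (2022) reuse or adapt the sampler. Zhao et al. (2024) obtain sharper bounds for a different algorithm with a deterministic switching rule. They assume second-moment completeness and a bonus class of bounded covering number, so their result does not contain Theorem 1.

**Online Sub-Sampling.** The closest precedent for counting on the sample is Lemma 3.4 of Cohen et al. (2016), which bounds a sum of leverage scores through the determinant of the sampled matrix. Our Lemma 3 plays this role for general classes, where no determinant is available. Kenneth-Mordoch and Sapir (2025) and Goranci et al. (2026) prove two-sided guarantees on adaptive streams, for importance sampling and for matrix row sampling respectively. We use no such guarantee.

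**Comparison with Kong et al. (2021) on the Analysis.** The main differences are as follows.

| Task | Kong et al. | This paper |
|---|---|---|
| Compare sample and data | Both inclusions at all radii (their Proposition 1 and Lemmas 3–4) | One inclusion at one radius |
| Bound the sample size | That comparison, a dyadic partition of the data and a bucket argument (their Lemma 5) | Lemma 3, with no comparison |
| Sum the bonuses | That comparison and a second bucket argument (their Lemma 11) | Lemma 3 again |

Their two-sided comparison is of independent interest. It is not part of Theorem 1, and we do not reprove it or their reward-free and misspecified extensions.

**Borrowed Techniques.** The bucket and sorting arguments adapt those of Russo and Van Roy (2013). Lemma 2 is a standard variant of the inequality of Freedman (1975); compare Beygelzimer et al. (2011). Counting the possible bonuses follows Wang et al. and Kong et al., and the offset inequality in Lemma 4 is the device of Liang et al. (2015). The regret decomposition is the usual one, as in Jin et al. (2020). Probing a width with an artificial regression example comes from Krishnamurthy et al. (2017) and Foster et al. (2018).

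## C. Computational Efficiency

Admissibility allows constant-factor errors, so a geometric grid of regression targets suffices.

**Lemma 1.** *Given $\mathcal Z$, $z$ and $\lambda>0$, one can use $O(\log T)$ oracle calls, each on $\mathcal Z$ and one further example, to compute a deterministic quantity $\widetilde W_{\mathcal Z}(z,\lambda)$ with*
$$W_{\mathcal Z}(z,\lambda)\le\widetilde W_{\mathcal Z}(z,\lambda)\le4W_{\mathcal Z}(z,2\lambda)+2/T.$$

*Proof.* For $y=2^i/T$ with $0\le i\le\lceil\log_2(BT)\rceil$, accept $y$ if
$$\min_{g\in\mathcal G}\Big\{\|g\|_{\mathcal Z}^2+\frac{9\lambda}{y^2}(g(z)-y)^2\Big\}\le2\lambda.$$
Return twice the largest accepted $y$, or $2/T$ if none is accepted.

Suppose $\|g\|_{\mathcal Z}^2\le\lambda$ and $g(z)\ge1/T$. Then $g(z)\in[2y/3,4y/3]$ for some grid point $y$, and this $y$ is accepted. Since $\mathcal G=-\mathcal G$, the lower bound follows. Conversely, the minimizer for an accepted $y$ has $\|g\|_{\mathcal Z}^2\le2\lambda$ and $|g(z)-y|\le\sqrt2y/3<y/2$. Hence $y\le2W_{\mathcal Z}(z,2\lambda)$. ∎

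**Computing the Bonus and the Sampling Probability.** Set
$$b_{\mathcal Z}(z)=\widetilde W_{\mathcal Z}(z,\beta),\qquad p_{\mathcal Z}(z)=\mathrm{round}(L\tilde\sigma),\qquad \tilde\sigma=\frac1T+2\max_{\lambda\in\Lambda}\frac{\widetilde W_{\mathcal Z}(z,\lambda)^2}{\lambda}.$$
Lemma 1 and (5) give $\widetilde W_{\mathcal Z}(z,\lambda)^2\le128\lambda\sigma_{\mathcal Z}(z)+8/T^2$ for $\lambda\in\Lambda$, and
$$\sigma_{\mathcal Z}(z)\le\tilde\sigma\le256(\sigma_{\mathcal Z}(z)+1/T).$$
Since $L\sigma_{\mathcal Z}(z)\le1$, these rules are admissible.

**Time Complexity.** Suppose each sub-sample changes at most $S_{\max}$ times. Storing copies as weights, one evaluation of $b$ or $p$ costs $\widetilde O(S_{\max})$. Acting and sampling use $O(H|\mathcal A|)$ evaluations per episode. There are at most $1+HS_{\max}$ planning episodes. Each uses at most $KH|\mathcal A|$ evaluations to form its targets, and $H$ regressions on at most $K$ examples. The average time per episode is therefore
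$$\widetilde O(H^2S_{\max}^2|\mathcal A|).\tag{6}$$

## D. Proof Sketch

**The Sub-Sampling Procedure.** Proposition 1 says that a function which is small on the data is small on the sub-sample. Proposition 2 bounds the number of retained points and the total bonus. Neither proposition uses the other.

**Regret Decomposition.** Few points are retained, so few bonuses are possible, and a union bound controls the regression error on the data. Proposition 1 transfers this bound to the sub-sample, where it gives optimism. The regret is then at most twice the total bonus plus a martingale.

## E. Properties of Online Sub-Sampling

From now on, $p$ and $b$ are any admissible rules.

### E.1. Analysis and Propositions

**Proposition 1.** *With probability at least $1-\delta/4$, we have $\sum_{k,h}w_h^k\le8T/\delta$, and for all $k\in[K]$, $h\in[H]$ and $g\in\mathcal G$,*
$$\|g\|_{\mathcal Z_h^k}^2\le\beta/20\quad\Longrightarrow\quad\|g\|_{\widehat{\mathcal Z}_h^k}^2\le\beta.$$

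**Proposition 2.** *There is a deterministic integer $S_{\max}=O(\iota_2)$, not depending on $C_2$, such that with probability at least $1-\delta/4$, for every $h\in[H]$,*
$$\#\{k:w_h^k>0\}\le S_{\max},\qquad\sum_{k=1}^Kb_h^k(z_h^k)\le80\sqrt{D\beta K}+2.$$

We use a single concentration inequality throughout.

**Lemma 2.** *Let $(\mathcal H_k)$ be a filtration, write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal H_k]$, and fix $R,x>0$. Let $X_k\le R$ be bounded and $\mathcal H_{k+1}$-measurable. With probability at least $1-e^{-x}$, for all $n$,*
$$\sum_{k\le n}X_k\le\sum_{k\le n}\mathbb E_k\big[X_k+X_k^2/R\big]+Rx.\tag{7}$$
*If also $X_k\ge0$, then each of the following holds, for all $n$, with probability at least $1-e^{-x}$:*
$$\sum_{k\le n}X_k\le2\sum_{k\le n}\mathbb E_kX_k+Rx,\tag{8}$$
$$\sum_{k\le n}\mathbb E_kX_k\le2\sum_{k\le n}X_k+4Rx.\tag{9}$$

*Proof.* Since $e^u\le1+u+u^2$ for $u\le1$, the process $\exp\big(R^{-1}\sum_{k\le n}(X_k-\mathbb E_k[X_k+X_k^2/R])\big)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, it ever exceeds $e^x$ with probability at most $e^{-x}$. This is (7). If $X_k\ge0$, then $X_k^2\le RX_k$, which gives (8). Applying (7) to $-X_k$, with $2R$ in place of $R$, gives (9) in the same way. ∎

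In the rest of this section we drop the index $h$, writing $z_k,\hat z_k,w_k,p_k$, and we put $W_k(\lambda)=W_{\widehat{\mathcal Z}^k}(z_k,\lambda)$. The expectation $\mathbb E_k$ conditions on everything before the coin for $z_k$ is tossed, including $z_k$ itself. By (3) and (5),
$$\mathbb E_kw_k=1,\qquad w_k\,W_k(\lambda)^2\le2\lambda/L\quad\text{for all }\lambda\ge\beta.\tag{10}$$

### E.2. Proof of Proposition 1

The total weight has mean $T$. By Markov's inequality, it is at most $8T/\delta$ with probability at least $1-\delta/8$.

For $\bar g\in\bar{\mathcal F}-\bar{\mathcal F}$, define the clipped values $u_\tau=\min\{|\bar g(z_\tau)|,W_\tau(\beta)\}$. By (10), $w_\tau u_\tau^2$ lies in $[0,2\beta/L]$ and has conditional mean at most $\bar g(z_\tau)^2$. So (8), with $x=L/20$, gives
$$\sum_{\tau<k}w_\tau u_\tau^2\le2\|\bar g\|_{\mathcal Z^k}^2+\beta/10\qquad\text{for all }k.$$
This fails for some $h$ and $\bar g$ with probability at most $H|\bar{\mathcal F}|^2e^{-L/20}\le\delta/8$. Assume that neither failure occurs.

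Fix $g\in\mathcal G$ and choose $\bar g$ with $\|g-\bar g\|_\infty\le2\eta$. We prove the implication by strong induction on $k$. Suppose $\|g\|_{\mathcal Z^k}^2\le\beta/20$. The same bound holds at each $\tau<k$, so $\|g\|_{\widehat{\mathcal Z}^\tau}^2\le\beta$ by induction. Hence $|g(z_\tau)|\le W_\tau(\beta)$. It follows that $|g(z_\tau)|\le u_\tau+2\eta$, and so $|g(\hat z_\tau)|\le u_\tau+3\eta$. Using $\|\bar g\|_{\mathcal Z^k}^2\le\beta/10+8\eta^2K$, we obtain
$$\|g\|_{\widehat{\mathcal Z}^k}^2\le2\sum_{\tau<k}w_\tau u_\tau^2+18\eta^2\cdot\frac{8T}\delta\le\frac{3\beta}5+\frac{176\eta^2T}{\delta}\le\frac{3\beta}5+\frac3{T^2}\le\beta.\qquad∎$$

### E.3. Proof of Proposition 2

The next lemma is the main step. It counts all episodes of large width, although its combinatorial part looks only at retained points.

**Lemma 3.** *Fix $h\in[H]$, $\lambda\ge\beta$ and $m\in[K]$. With probability at least $1-e^{-L}$, the set $I=\{k\in[K]:W_k(\lambda)^2>4\lambda/m\}$ has at most $6mD$ elements.*

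*Proof.* Put $\epsilon=\sqrt{\lambda/m}$, so that $\epsilon\ge1/T\ge\eta$. Let $k\in I$. By (10), $w_k\le m/(2L)\le m$. Since $W_k(\lambda)>2\epsilon$, there is $g_k\in\mathcal G$ with
$$\|g_k\|_{\widehat{\mathcal Z}^k}^2\le m\epsilon^2,\qquad|g_k(\hat z_k)|>2\epsilon-\eta\ge\epsilon.$$

Start with $2m$ empty buckets. For each $k\in I$ in increasing order, append one copy of $\hat z_k$ to each of $w_k$ distinct buckets $\mathcal U$ that currently satisfy $\|g_k\|_{\mathcal U}\le\epsilon$. This is always possible. Indeed, the buckets together form a sub-multiset of $\widehat{\mathcal Z}^k$, so at most $m$ of them have $\|g_k\|_{\mathcal U}^2>\epsilon^2$, and at least $m\ge w_k$ remain.

Every entry of a bucket is $\epsilon$-independent of the entries before it. Each bucket therefore has at most $D$ entries, and on every run of the algorithm
$$\sum_{k\in I}w_k\le2mD.$$

Membership of $k$ in $I$ is determined before its coin is tossed. So $X_k=w_k\mathbb I\{k\in I\}$ has $\mathbb E_kX_k=\mathbb I\{k\in I\}$. Now (9), with $R=m/(2L)$ and $x=L$, gives $|I|\le4mD+2m\le6mD$. ∎

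*Proof of Proposition 2.* Apply Lemma 3 for all $h\in[H]$, $\lambda\in\Lambda$ and $m\in[K]$. For each $h$, also apply (8) to $\mathbb I\{w_k>0\}$, with $R=1$ and $x=L$. The total failure probability is at most $(T|\Lambda|+H)e^{-L}\le\delta/4$.

Fix $h$ and $\lambda\in\Lambda$. We claim that the $j$-th largest of the numbers $W_k(\lambda)^2$ is at most $48D\lambda/j$. For $j\le6D$, this holds because $W_k(\lambda)^2\le B^2\le\lambda$. For $j>6D$, take $m=\lceil j/(6D)\rceil-1$, so that $6mD<j\le12mD$. By Lemma 3, the $j$-th largest is at most $4\lambda/m\le48D\lambda/j$.

Summing over $j$ gives
$$\sum_kW_k(\lambda)\le2\sqrt{48D\lambda K},\qquad\sum_k\frac{W_k(\lambda)^2}\lambda\le48D(1+\log K).$$
The first inequality at $\lambda=2\beta$, together with (4), bounds the total bonus. The second, together with (3) and (5), gives
$$\sum_kp_k\le512L\big(2+96D|\Lambda|(1+\log K)\big)=O(LD\log^2T).$$
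Finally, $\#\{k:w_k>0\}\le2\sum_kp_k+L=O(\iota_2)$, and this bound does not involve $\beta$. ∎

## F. Proof of Theorem 1

Let $\mathcal E$ be the event on which the conclusions of Propositions 1 and 2 both hold. Then $\Pr(\mathcal E)\ge1-\delta/2$.

### F.1. Analysis of the Optimistic Planning

**Lemma 4.** *On $\mathcal E$, outside an event of probability at most $\delta/8$, we have $|f_h^k-\mathcal T_hV_{h+1}^k|\le b_h^k$ pointwise for all $k$ and $h$.*

*Proof.* Let $\Omega$ be the family of multisets formed from at most $S_{\max}$ points of the state-action net, each with multiplicity at most $8T/\delta$. On $\mathcal E$, every $\widehat{\mathcal Z}_h^k$ belongs to $\Omega$. Moreover,
$$\log|\Omega|\le S_{\max}\log\big(1+8T\mathcal N(\mathcal S\times\mathcal A,\eta/16)/\delta\big)\le2S_{\max}\ell_{\mathcal{SA}}.$$
Thus, on $\mathcal E$, every $V_{h+1}^k$ is uniformly within $\eta$ of a member of the deterministic class
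$$\mathcal V=\{0\}\cup\Big\{\max_a\min\{\bar f(\cdot,a)+b_{\mathcal Z}(\cdot,a),H\}:\bar f\in\bar{\mathcal F},\ \mathcal Z\in\Omega\Big\}.$$
Put $x=\log(8H|\bar{\mathcal F}||\mathcal V|/\delta)$. Then $x=O(\iota_2\ell_{\mathcal{SA}})$, with a constant independent of $C_2$. We may therefore take $C_2$ large enough that $25B^2x+B\le\beta/20$.

Fix $h$. For $f\in\mathcal F$ and $V:\mathcal S\to[0,H]$, define
$$g=f-\mathcal T_hV,\qquad\xi_\tau=V(s_{h+1}^\tau)-P_hV(z_h^\tau),\qquad X_\tau(f,V)=4g(z_h^\tau)\xi_\tau-g(z_h^\tau)^2.$$
For fixed $f$ and $V$, condition on everything before $s_{h+1}^\tau$ is drawn. Then $X_\tau$ has mean $-g(z_h^\tau)^2$, and $|X_\tau|\le5B|g(z_h^\tau)|\le5B^2$. With $R=25B^2$, every conditional expectation in (7) is therefore nonpositive. A union bound shows that, with probability at least $1-\delta/8$,
$$\sum_{\tau<k}X_\tau(\bar f,\bar V)\le25B^2x\qquad\text{for all }k,\ h,\ \bar f\in\bar{\mathcal F},\ \bar V\in\mathcal V.$$
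Moving $f$ and $V$ by at most $\eta$ moves $g$ and $\xi_\tau$ by at most $2\eta$. It therefore moves this sum by at most $20B\eta K\le B$.

Now let $k$ be a planning episode, and take $f=f_h^k$ and $V=V_{h+1}^k$. By Assumption 1, $\mathcal T_hV$ is a competitor in the regression. Hence $\sum_{\tau<k}(g(z_h^\tau)-\xi_\tau)^2\le\sum_{\tau<k}\xi_\tau^2$, which rearranges to the first inequality in
$$\|g\|_{\mathcal Z_h^k}^2\le\sum_{\tau<k}X_\tau(f,V)\le25B^2x+B\le\beta/20.$$
Since $g\in\mathcal G$, Proposition 1 gives $\|g\|_{\widehat{\mathcal Z}_h^k}^2\le\beta$, and (4) gives $|g|\le b_h^k$. Between planning episodes, neither $g$ nor the bonus changes. ∎

### F.2. Regret Decomposition

*Proof of Theorem 1.* Assume $\mathcal E$ and the conclusion of Lemma 4. Then
$$\min\{\mathcal T_hV_{h+1}^k,H\}\le Q_h^k\le\mathcal T_hV_{h+1}^k+2b_h^k.$$
The left inequality gives $V_h^k\ge V_h^*$, by backward induction on $h$. Put
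$$\Delta_h^k=V_h^k-V_h^{\pi^k},\qquad\zeta_h^k=P_h\Delta_{h+1}^k(z_h^k)-\Delta_{h+1}^k(s_{h+1}^k).$$
Since $\pi^k$ is greedy for $Q^k$, the right inequality gives
$$\Delta_h^k(s_h^k)\le\Delta_{h+1}^k(s_{h+1}^k)+2b_h^k(z_h^k)+\zeta_h^k.$$

Under the original probability law, the $\zeta_h^k$ in time order are martingale differences bounded by $2H$. By (7) with $R=2H\sqrt T$, their sum is at most $2H\sqrt T(1+\log(8/\delta))$ with probability at least $1-\delta/8$. Telescoping over $h$ and applying Proposition 2,
$$\mathrm{Regret}(K)\le\sum_k\Delta_1^k(s_1)\le160H\sqrt{D\beta K}+4H+2H\sqrt T\big(1+\log(8/\delta)\big).$$
This is $O(\sqrt{\iota_1H^3T})$, because $H^2D\beta K=C_2\iota_1H^3T$ and $\iota_1\ge\log^2(T/\delta)$.

The policy changes only after a point is retained, so $N^{\rm gl}_{\rm switch}\le HS_{\max}=O(\iota_2H)$. Since $S_{\max}=\widetilde O(d^2)$, equation (6) bounds the average time of the oracle implementation by $\widetilde O(d^4H^2|\mathcal A|)$. The total failure probability is at most $\delta/2+\delta/8+\delta/8<\delta$. ∎
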